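# Sharp limits for monotone polynomial interpolants of fixed degree in model-trust region algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCartin replaced the "double dogleg" path by a quadratic interpolant and raised the possibility of higher order interpolation. We consider polynomial paths of any fixed degree $k\ge2$ with his end conditions and monotonicity properties, for positive definite models of condition number at most $\kappa$. The best fraction of the optimal model decrease that such paths can guarantee at all radii is $\kappa^{-1/E_k}$, up to factors depending only on $k$. Here $E_k$ is a rational number determined by finitely many linear programs. We prove that $E_k=k+1$ for $k\le6$, but that $E_k=\Gamma\ln k+O(1)$ in general, with $\Gamma=6.36\ldots$. Hence the degree must be exponential in $m$ to match the exponent of piecewise-linear paths with $m$ legs. McCartin's own quadratic has a worst-case fraction of order $\kappa^{-3/8}$, against $\kappa^{-1/3}$ for the best quadratic.

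*Keywords:* Model-trust region algorithms; Polynomial interpolation; Lower bounds; Condition number

## 1. Introduction

This paper asks how well a polynomial curve can stand in for the optimal curve of a model-trust region algorithm. Following the optimal curve requires new linear solves whenever the radius changes, so it is often replaced by a piecewise-linear path such as the "double dogleg" [6]. McCartin [8] used a parabola instead. It leaves the current point in the steepest descent direction and ends at the Newton point, and along it the step length increases while the model decreases. He closed by remarking that interpolants of higher order could be considered, but that their added complexity would need justification.

A standard measure of a step is the fraction of the optimal model decrease that it achieves. For positive definite models, truncated conjugate gradients achieve at least one half [10]. Steps in the plane of the gradient and the Newton step do well in practice, but can achieve an arbitrarily small fraction [4]. Matching upper and lower bounds are known for Krylov subspaces [5], and the whole optimal curve lies near a subspace of low dimension [2]. Dong, Grigas and Gupta [7] approximate analytic solution paths by polynomials, with an error that decays geometrically in the degree at a rate depending on the problem. These results do not say what a polynomial path of given degree can guarantee as the conditioning deteriorates.

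We answer this question for positive definite models and every fixed degree, among paths with McCartin's properties. The coefficients may depend on the model in any way, so the limitation we find is one of shape and cannot be removed by more computation. We first fix the setting and analyze the quadratic interpolant. We then reduce the general problem to linear programming, evaluate the resulting exponents, and compare them with those of piecewise-linear paths.

The reduction replaces polynomials by piecewise-linear functions on a logarithmic scale. This "tropical" device was used for lower bounds on path following in [3]. Our alternative between a good path and an obstruction is in the spirit of the duality between tropical inequalities and mean payoff games [1]. No results from these two papers are needed.

## 2. Model-trust region paths

Let the model Hessian $H$ be symmetric and positive definite, and let $b:=-\nabla f_c\ne0$. Unspecified norms are Euclidean, and $\|s\|_H^2:=s^{\mathrm T}Hs$. The model decrease and its optimal value at radius $\delta$ are

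$$\phi(s):=b^{\mathrm T}s-\tfrac12\|s\|_H^2,\qquad \phi^*(\delta):=\max_{\|s\|\le\delta}\phi(s).\tag{1}$$

Write $s_N:=H^{-1}b$ for the Newton step and $A:=b^{\mathrm T}s_N$. The function $\phi^*$ is nondecreasing and concave with $\phi^*(0)=0$, hence subadditive. Also, $\phi^*(\delta)\le\min(A,\|b\|\delta)$. The optimal curve consists of the points $u=(H+\mu I)^{-1}b$, $\mu\ge0$, each of which satisfies $\phi(u)=\phi^*(\|u\|)$ [6].

Call a path $\sigma(t)$, $0\le t\le1$, *admissible* if

(i) $\sigma(0)=0$, $\sigma(1)=s_N$, and $\sigma'(0)$ is a positive multiple of $b$;

(ii) $\|\sigma(t)\|$ is strictly increasing;

(iii) $\phi(\sigma(t))$ is strictly increasing.

These are the properties in Theorems 2 and 5 of [8]. The step is taken where the path meets the trust region boundary, so we define the *efficiency* of the path by

$$\operatorname{eff}(\sigma):=\inf_{0<t\le1}\frac{\phi(\sigma(t))}{\phi^*(\|\sigma(t)\|)}.\tag{2}$$

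Our object of study is

$$R_k(\kappa):=\inf_{H,b}\ \sup_\sigma\ \operatorname{eff}(\sigma),\qquad k\ge2,\quad\kappa\ge1.\tag{3}$$

The supremum is over admissible polynomial paths of degree at most $k$. The infimum is over models of any dimension with $\operatorname{cond}(H)\le\kappa$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$, and $x_+:=\max(x,0)$.

## 3. The quadratic interpolant

The quadratics satisfying (i) are

$$\sigma(t)=t^2s_N+t(1-t)\beta b,\qquad \beta=\sqrt{\frac{\omega A}{b^{\mathrm T}Hb}},\quad\omega>0.\tag{4}$$

The interpolant of [8] is the case $\omega=2$, with $\eta=1-t$.

**Theorem 1.** *For $\omega=1$ and $\omega=2$, the path (4) is admissible. Over models with $\operatorname{cond}(H)\le\kappa$, its worst-case efficiency is $\asymp\kappa^{-3/8}$ for $\omega=2$ and $\gtrsim\kappa^{-1/3}$ for $\omega=1$.*

**Proof.** Put $\rho:=\beta\|b\|^2/A$. The Cauchy–Schwarz inequality gives $\rho^2=\omega\|b\|^4/(A\,b^{\mathrm T}Hb)\le\omega$. The component of $\sigma$ along $b$ is proportional to $t^2+\rho t(1-t)$, which increases since $0<\rho<2$. The orthogonal component is proportional to $t^2$. This proves (ii). Direct calculation gives

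$$\phi(\sigma(t))/A=2t^3-\tfrac32t^4+\left(1-\tfrac\omega2\right)t^2(1-t)^2+\rho t(1-t)(1-t^2).\tag{5}$$

Its derivative is $(1-t)[(1-t)(\rho+(2-\omega)t)+(4+\omega-4\rho)t^2]$, which is positive on $(0,1)$. This proves (iii).

Let $r:=\omega+1$ and $F:=\rho t+t^r$. Treating $t\le\frac12$ and $t\ge\frac12$ separately in Eq. (5) shows that $\phi(\sigma(t))\gtrsim AF$. From $\|s_N\|^2\le A/\lambda_{\min}$ and $b^{\mathrm T}Hb\le\lambda_{\max}\|b\|^2$ we obtain $\|b\|\,\|s_N\|\le A\rho\sqrt\kappa$. Subadditivity now yields

$$\phi^*(\|\sigma(t)\|)/A\le\min(1,\sqrt\kappa\,\rho t^2)+\rho t\le2\kappa^{r/(2r+2)}F,$$

because $\rho t^2\le F^{(r+1)/r}$ and $\min(1,x)\le x^{r/(r+1)}$. Both lower bounds follow.

Finally, let $\omega=2$, $Q:=\kappa^{1/8}$, and

$$H=\operatorname{diag}(1,Q^{-4},Q^{-8}),\qquad b=(1,1,Q^{-2})^{\mathrm T},$$

a three-scale model of the kind used in [4]. Here $A=1+2Q^4$ and $\rho\le3Q^{-2}$. At $t=1/Q$, Eq. (5) gives $\phi(\sigma(t))\le15Q$. The third coordinate of $\sigma(t)$ is at least $Q^4$, while $\phi(Q^4e_2)=Q^4/2$. Thus $\operatorname{eff}(\sigma)\le30\kappa^{-3/8}$. □

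Note that $\omega=2$ is exactly the value that removes the term in $t^2(1-t)^2$ from Eq. (5). This is the source of the larger exponent.

## 4. Interpolants of arbitrary degree

We begin with the finite problem that determines the exponent. A *profile* is a concave sequence $c_1\le\dots\le c_k$, extended by $c_m:=c_k$ for $m>k$. For $\tau\le0$, put

$$\ell_m(\tau):=m\tau+c_m,\qquad L(\tau):=\max_{1\le m\le k}\ell_m(\tau).$$

Each line $\ell_m$ touches $L$ at $\tau=c_m-c_{m+1}$, so

$$c_m=\min_{\tau\le0}\,[L(\tau)-m\tau],\qquad m\ge1.\tag{6}$$

Conversely, let $L$ be convex and piecewise linear on $(-\infty,0]$, with slopes in $\{1,\dots,k\}$ and leftmost slope 1. Then Eq. (6) defines a profile that generates $L$. Set

$$a_m:=2c_m-c_{2m}=\max_{\tau\le0}\,[2\ell_m(\tau)-L(\tau)].\tag{7}$$

By concavity $a_m$ is nondecreasing, and $a_m\le c_m\le c_k=a_k$. For $y\le c_k$, define $\tau(y)$ by $L(\tau(y))=y-1$, and let

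$$D_m(y):=y-1-\ell_m(\tau(y))\ge0.\tag{8}$$

This is a convex sequence in $m$.

An *obstruction* consists of a profile with $a_1\ge0$, real numbers $o_m\le a_m$, and a finite nonnegative measure $\nu$ on $[0,c_k]$ such that

$$\nu([o_m,a_m])\ge1+D_m(o_m),\qquad 2\le m\le k.\tag{9}$$

Its *cost* is $c_k+2\nu([0,c_k])$. We define $E_k$ as the infimum of the costs. Examples are given in Lemma 5, so $2\le E_k<\infty$.

Informally, these quantities are logarithms to a base $Q$, where $1/Q$ is the target efficiency, and $\ell_m$ is the contribution of the $m$th monomial to $b^{\mathrm T}\sigma$. If its curvature is not to cancel the decrease, that monomial must use eigenvectors offering a decrease of at least $Q^{a_m}$. Eq. (9) then makes the step so long that a decrease $Q^{o_m}$ is available when the path has achieved only $Q^{o_m-1}$. The cost is the logarithm of the condition number.

**Lemma 1.** *The number $E_k$ is the least of the optimal values of finitely many rational linear programs. It is attained by an obstruction whose measure consists of at most $k-1$ atoms.*

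**Proof.** Move the mass at each point $y$ to the largest of the numbers $(o_m)_+$ not exceeding $y$, and discard it if there is none. No interval $[o_m,a_m]$ loses mass, so $k-1$ atoms suffice. Since $\tau(y)=\min_{j\le k}(y-1-c_j)/j$, Eq. (9) says that

$$\nu([o_m,a_m])\ge o_m-c_m+\frac mj(c_j+1-o_m),\qquad1\le j\le k.$$

For each $m$, prescribe which atoms are counted on the left, and require them to lie in $[o_m,a_m]$. All conditions are then non-strict rational linear inequalities in the $c_m$, the $o_m$, and the positions and masses of the atoms. The cost is linear and nonnegative, and there are finitely many prescriptions. □

An obstruction produces a model on which every admissible polynomial does badly.

**Lemma 2.** *We have $R_k(\kappa)\lesssim\kappa^{-1/E_k}$, even for diagonal models in at most $k+1$ variables.*

**Proof.** By Lagrange interpolation at the points $jt/k$, there is $C=C(k)\ge1$ such that, for any norm and any $\sigma(t)=\sum_{m=1}^kt^mv_m$,

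$$t^m\|v_m\|\le C\max_{[0,t]}\|\sigma\|.\tag{10}$$

Put $K:=8k(k+1)^2C^2$. Since $R_k\le1$, we may assume $\kappa>kK$. Define $Q>1$ by $\kappa=kKQ^{E_k}$.

Take an optimal obstruction with atoms $y_1,\dots,y_q$, where $q\le k-1$. Put $y_0:=0$, $z_i:=\nu([0,y_i))$ for $0\le i\le q$, and $z_{q+1}:=\nu([0,c_k])$. Let $H=\operatorname{diag}(\lambda_0,\dots,\lambda_{q+1})$ and $b$ be given by

$$b_i:=Q^{-z_i},\qquad\lambda_i:=KQ^{-2z_i-y_i}\ \ (i\le q),\qquad\lambda_{q+1}:=Q^{-E_k}/k.\tag{11}$$

Then $\operatorname{cond}(H)=\kappa$ and $A\ge b_{q+1}^2/\lambda_{q+1}=kQ^{c_k}$.

Let $\sigma=\sum t^mv_m$ be admissible. Let $T>0$ be the largest number such that $T^m|b^{\mathrm T}v_m|\le Q^{c_m}$ for all $m$. Since $\sum b^{\mathrm T}v_m=A$, we have $T\le1$. Fix an $m$ for which equality holds, and put $w:=T^mv_m$, so that $|b^{\mathrm T}w|=Q^{c_m}$.

For any $\tau\le0$, on the interval $[0,TQ^\tau]$ we have

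$$0\le\phi(\sigma)\le b^{\mathrm T}\sigma\le kQ^{L(\tau)},\tag{12}$$

and hence $\|\sigma\|_H^2\le2kQ^{L(\tau)}$. Applying Eq. (10) and minimizing over $\tau$ by Eq. (6) gives

$$\|w\|_H^2\le2kC^2Q^{c_{2m}}.\tag{13}$$

If $m=1$, then $w$ is a multiple of $b$, and

$$\|w\|_H^2=Q^{2c_1}\frac{b^{\mathrm T}Hb}{\|b\|^4}\ge\frac{KQ^{2c_1}}{(k+1)^2}\ge8kC^2Q^{c_2},$$

since $a_1\ge0$. This contradicts Eq. (13), so $m\ge2$.

Let $I:=\{i\le q:y_i\le a_m\}$. By the Cauchy–Schwarz inequality and Eq. (13),

$$\Big(\sum_{i\in I}b_iw_i\Big)^2\le\|w\|_H^2\,\frac{(k+1)Q^{a_m}}K\le\tfrac14Q^{2c_m}.$$

The other coordinates therefore contribute at least $\frac12Q^{c_m}$ to $|b^{\mathrm T}w|$. They have $b_i\le Q^{-z}$, where $z:=\nu([0,a_m])$. Consequently, $\|w\|\ge Q^{c_m+z}/(2\sqrt{k+1})$.

Now take $\tau:=\tau(o_m)$ and $t:=TQ^\tau$, and let $y_i$ be the smallest atom in $[o_m,a_m]$. Eq. (9) gives $z-z_i\ge o_m-\ell_m(\tau)$. By (ii) and Eq. (10),

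$$\|\sigma(t)\|\ge Q^{m\tau}\|w\|/C\ge Q^{o_m+z_i}/K=:\delta.$$

Since $\delta\le b_i/\lambda_i$, we have $\phi(\delta e_i)\ge b_i\delta/2=Q^{o_m}/(2K)$. But $\phi(\sigma(t))\le kQ^{o_m-1}$ by Eq. (12). Thus $\operatorname{eff}(\sigma)\le2kK/Q$. □

For the converse, fix any model with $\operatorname{cond}(H)\le\kappa$. Efficiency is unchanged when $H$ and $b$ are multiplied by positive scalars and the path is rescaled accordingly. We may thus assume $\|b\|=1$ and $\lambda_{\max}=\frac12$. Put

$$Q:=(3\kappa)^{1/E_k},\qquad Y:=\log_QA>0.$$

For $0\le y\le Y$, let $u_y=(H+\mu I)^{-1}b$ be the point of the optimal curve with $b^{\mathrm T}u_y=Q^y$. Then $\|u_y\|_H^2\le Q^y$. Define $Z(y)\ge0$ by $\|u_y\|=Q^{y+Z(y)}$.

The function $Z$ is continuous and nondecreasing. Indeed, $y$ decreases with $\mu$, and with $S_j:=b^{\mathrm T}(H+\mu I)^{-j}b$ we have

$$\frac{d}{d\mu}\frac{S_2}{S_1^2}=\frac{2(S_2^2-S_1S_3)}{S_1^3}\le0.$$

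Extend $Z$ by $Z(0)$ to the left of $0$ and by $Z(Y)$ to the right of $Y$. At $y=0$ we have $\mu\ge\frac12$, so $Q^{Z(0)}\le2$. It follows that

$$\phi^*\big(Q^{y+Z(y)}\big)\le2Q^y\qquad\text{for all real }y.\tag{14}$$

Here we use $\phi^*(\delta)\le\delta$ for $y<0$, the optimality of $u_y$ for $0\le y\le Y$, and $\phi^*\le A$ for $y>Y$. Moreover,

$$Y+2Z(Y)=\log_Q(\|s_N\|^2/A)\le\log_Q(2\kappa)<E_k.\tag{15}$$

The next lemma selects a size and a point of the optimal curve for each monomial.

**Lemma 3.** *There are $\gamma_m,y_m\in[0,Y]$, $1\le m\le k$, with $y_1=0$ and $\gamma_k=y_k=Y$, such that $L(\tau):=\max_m(m\tau+\gamma_m)$ satisfies, for all $m$ and all $\tau\le0$,*

$$2(m\tau+\gamma_m)-y_m\le L(\tau),\tag{16}$$

$$m\tau+\gamma_m+Z(y_m)\le L(\tau)+1+Z(L(\tau)+1).\tag{17}$$

**Proof.** Consider choices of $\gamma_m\ge0$ and $y_m\in[0,Y]$ with the stated end values. Call a choice *feasible* if Eq. (16) holds for all $m$ and Eq. (17) holds for $m<k$. Taking $\gamma_m=y_m=0$ for $m<k$ is feasible. Eq. (16) at $\tau=0$, applied to the largest $\gamma_m$, shows that every $\gamma_m\le Y$. The feasible set is therefore compact, and we take a point of it that maximizes $\sum\gamma_m$. Observe that raising one $\gamma_m$ can only raise $L$, and so preserves the conditions on all other indices.

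Suppose that Eq. (17) fails for $m=k$. We will construct an obstruction of cost less than $E_k$. Let $(c_m)$ be the profile of $L$, so that $c_m\ge\gamma_m$ and $c_k=Y$.

First, $a_1\ge0$. Otherwise we could raise $\gamma_1$ to $c_1-a_1/2$: Eq. (16) would hold by Eq. (7), and Eq. (17) is automatic for $m=1$ because $Z(0)=\min Z$. Thus $0\le a_m\le Y$ for all $m$.

Second, for each $2\le m\le k$ there is a $\tau\le0$ with

$$\ell_m(\tau)+Z(a_m)\ge L(\tau)+1+Z(L(\tau)+1).\tag{18}$$

If $a_m=Y$, then $c_m=Y$ and $\ell_m\ge\ell_k$, so this follows from the failure of Eq. (17) for $k$. Suppose that $a_m<Y$ and that no such $\tau$ exists. The right side of Eq. (18) minus the left is then positive and continuous. It tends to $+\infty$ as $\tau\to-\infty$, since $L\ge\ell_1$ and $Z$ is bounded. It is therefore bounded away from zero. For small $\varepsilon>0$, replacing $(\gamma_m,y_m)$ by $(c_m+\varepsilon,a_m+2\varepsilon)$ preserves Eq. (17), and it preserves Eq. (16) by Eq. (7). This contradicts maximality.

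With $\tau$ as in Eq. (18), put $o_m:=L(\tau)+1$. Then

$$Z(a_m)-Z(o_m)\ge o_m-\ell_m(\tau)\ge1.$$

Hence $o_m<a_m$, and the Stieltjes measure $\nu:=dZ$ satisfies Eq. (9). The cost is $Y+2(Z(Y)-Z(0))$, which is less than $E_k$ by Eq. (15). This is impossible. □

It remains to turn these numbers into a path that satisfies (i)–(iii) exactly.

**Lemma 4.** *There is an admissible polynomial path of degree at most $k$ with $\operatorname{eff}(\sigma)\gtrsim1/Q$.*

**Proof.** Put $w_1:=Q^{\gamma_1}b$ and $w_m:=Q^{\gamma_m-y_m}u_{y_m}$ for $m\ge2$, so that $w_k=s_N$. Then

$$b^{\mathrm T}w_m=Q^{\gamma_m}\le A,\qquad\|w_m\|\le Q^{\gamma_m+Z(y_m)}\le\|s_N\|,\qquad w_i^{\mathrm T}w_j>0.$$

Let $G(t):=\max_mt^mQ^{\gamma_m}$, so that $G(1)=A$. Eqs. (14), (16) and (17) give

$$\|t^mw_m\|_H^2\le G(t),\qquad\phi^*(\|t^mw_m\|)\le2Q\,G(t),\qquad0<t\le1.\tag{19}$$

Define

$$\sigma(t):=t^ks_N+\varepsilon P(t),\qquad P(t):=\sum_{m<k}(t^m-t^k)w_m,\tag{20}$$

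where $0<\varepsilon\le1/(8k^3)$ will depend only on $k$. Property (i) is clear. For $\Phi(t):=\phi(\sigma(t))$ we have $\Phi'=\sigma'^{\mathrm T}H(s_N-\sigma)$, that is,

$$t\Phi'=kt^k\big[(1-t^k)A-\varepsilon b^{\mathrm T}P\big]+\varepsilon(1-t^k)\,t\,b^{\mathrm T}P'-\varepsilon^2tP'^{\mathrm T}HP.\tag{21}$$

Suppose first that $0<t\le t_0:=1/(2k)$. For $m<k$,

$$\tfrac12t^m\le t\,(t^m-t^k)'\le kt^m.$$

Thus $\sigma$ and $\sigma'$ are positive combinations of the $w_m$, and $\sigma^{\mathrm T}\sigma'>0$. Since $b^{\mathrm T}P\le kA$, the first term of Eq. (21) is at least $t^kA/4$. The second is at least $(\varepsilon/4)\sum_{m<k}t^mQ^{\gamma_m}$. By Eq. (19), the third has modulus at most $\varepsilon^2k^3G(t)$. Hence

$$t\Phi'(t)\ge\varepsilon G(t)/8,\qquad0<t\le t_0.\tag{22}$$

Suppose next that $t_0\le t<1$. We have $\|P\|_H\le k(1-t^k)\sqrt A$ and $\|P'\|_H\le k^2\sqrt A$, while $\|P\|$ and $\|P'\|$ are at most $k^2\|s_N\|$. Therefore

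$$t\Phi'=(1-t^k)A\,[kt^k+O(\varepsilon)],\qquad\sigma^{\mathrm T}\sigma'=\|s_N\|^2\,[kt^{2k-1}+O(\varepsilon)],$$

with constants depending only on $k$. Both are positive for sufficiently small $\varepsilon=\varepsilon(k)$. This establishes (ii) and (iii).

Finally, $G(x)\ge(x/t)^kG(t)$ for $x\le t$. Integrating $\Phi'$ over $[0,t_0t]$ and using Eq. (22) gives $\Phi(t)\ge\varepsilon t_0^kG(t)/(8k)$. By subadditivity and Eq. (19), $\phi^*(\|\sigma(t)\|)\le2kQ\,G(t)$. □

Lemmas 1, 2 and 4 together give our main result.

**Theorem 2 (Best efficiency at fixed degree).** *For each $k\ge2$, the number $E_k$ is rational, and*

$$R_k(\kappa)\asymp\kappa^{-1/E_k}\qquad(\kappa\ge1),$$

*with constants depending only on $k$.*

In particular, the choice $\omega=1$ in Theorem 1 is of optimal order once we know that $E_2=3$. Note also that Lemma 2 used (iii) only through $\phi(\sigma)\ge0$. A path violating this has negative efficiency, so dropping (iii) would not improve the exponent.

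## 5. The exponents

Define

$$\Gamma:=\min_{M>1}\frac{2M+1}{\ln M}=\frac1{W(1/(2e))}=6.36\ldots,\tag{23}$$

where $W$ is Lambert's function. The minimum is attained at $M=\Gamma/2$. We first exhibit obstructions.

**Lemma 5.** *For any integers $2=n_1<n_2<\dots<n_{p+1}=k+1$,*

$$E_k\le\sum_{j=1}^p\Big(1+2\,\frac{n_{j+1}-1}{n_j}\Big).\tag{24}$$

**Proof.** Let $L(0)=p$. Give $L$ slope 1 where $L\le0$, and slope $n_j$ where $j-1\le L\le j$. Let $\nu$ have mass $(n_{j+1}-1)/n_j$ at the point $j$, for $1\le j\le p$.

The line $\ell_1$ touches $L$ at height 0, so $a_1\ge0$ by Eq. (7). For $n_j\le m<n_{j+1}$, the line $\ell_m$ touches $L$ at height $j$, so $a_m\ge j$. With $o_m:=j$ we find $1+D_m(o_m)=m/n_j$. Thus Eq. (9) holds, and the cost is the right side of Eq. (24). □

For $p=1$, Eq. (11) becomes the three-variable model

$$H=\operatorname{diag}\big(K,\ K/Q,\ Q^{-k-1}/k\big),\qquad b=(1,\ 1,\ Q^{-k/2})^{\mathrm T}.\tag{25}$$

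No obstruction is much cheaper than those of Lemma 5. To show this, let $\psi(M):=1+\min(2M,M^2)$.

**Lemma 6.** *For every obstruction there are integers $k+1=n_0>n_1>\dots>n_p=2$ such that, with $M_j:=(n_{j-1}-1)/n_j\ge1$, the cost is at least*

$$1+2M_1+\sum_{j=2}^p\psi(M_j).\tag{26}$$

**Proof.** For positive integers $n\le m$, put $M:=m/n$ and $\theta:=(1-M/2)_+$. We claim that

$$Mc_n-c_m\ge(M-1)a_n-\theta(a_m-a_n).\tag{27}$$

For $M\ge2$, this is the concavity inequality $c_m\le c_n+(M-1)(c_{2n}-c_n)$. For $M\le2$, it is the concavity inequality $c_{2n}\ge(2-2/M)c_m+(2/M-1)c_{2m}$. Eq. (8) also gives the identity

$$D_m(y)=MD_n(y)+(M-1)(1-y)+Mc_n-c_m.\tag{28}$$

Consequently, whenever $x\le a_n\le a_m\le x+h$,

$$D_m(y)\ge D_n(y)+(M-1)(1+x-y)-\theta h.\tag{29}$$

We now construct the integers. Start with $m_0:=k$ and $x_0:=c_k$. Given $m_{j-1}\ge2$, put

$$x_j:=o_{m_{j-1}},\qquad n_j:=\min\{n\ge2:a_n\ge x_j\},\qquad m_j:=n_j-1.$$

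Then $n_j\le m_{j-1}$, and we stop when $n_p=2$. For $1\le j<p$ we have $a_{m_j}<x_j$. The intervals $[x_j,a_{m_{j-1}}]$ are therefore disjoint, and

$$x_j\le a_{n_j}\le a_{m_{j-1}}\le x_{j-1}.$$

Write $h_j:=x_{j-1}-x_j$, $\theta_j:=(1-M_j/2)_+\le\frac12$, and $J_j:=D_{n_j}(x_j)$. By Eq. (9) and Eq. (29) at $y=x_j$, the cost is at least

$$x_p+\sum_{j=1}^p\big[h_j+2+2D_{m_{j-1}}(x_j)\big]\ \ge\ x_p+\sum_{j=1}^p\big[2M_j+(1-2\theta_j)h_j+J_j\big].\tag{30}$$

Eq. (28) with $n=1$ and $m=2$ gives $D_2(y)\ge1-y+a_1$. Hence $x_p+J_p\ge1$.

For $j\ge2$, Eq. (29) at $y=x_{j-1}$ gives

$$D_{m_{j-1}}(x_{j-1})-D_{n_j}(x_{j-1})\ge g_j:=(M_j-1)(1-h_j)-\theta_jh_j.$$

If $g_j>0$, convexity in the index yields $J_{j-1}=D_{m_{j-1}+1}(x_{j-1})\ge D_{m_{j-1}}(x_{j-1})\ge g_j$. So $J_{j-1}\ge(g_j)_+$ in all cases. If $M_j\ge2$, then

$$(1-2\theta_j)h_j+J_{j-1}\ge h_j+(1-h_j)_+\ge1.$$

If $M_j\le2$, then $g_j=M_j-1-M_jh_j/2$, and

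$$(1-2\theta_j)h_j+J_{j-1}\ge(M_j-1)h_j+(M_j-1-h_j)_+\ge(M_j-1)^2.$$

Substituting these bounds into Eq. (30), and discarding $(1-2\theta_1)h_1\ge0$, gives Eq. (26). □

We can now evaluate the exponents.

**Theorem 3.** *For $2\le k\le6$, $E_k=k+1$. For every $k\ge2$,*

$$\Gamma\ln\frac{k+4}5\ \le\ E_k\ \le\ \Gamma\ln\frac k2+3\ <\ \Gamma\ln k.\tag{31}$$

**Proof.** Lemma 5 with $p=1$ gives $E_k\le k+1$. The bound (26) equals $k+1$ if $p=1$, and is at least 7 if $p\ge3$. If $p=2$, it equals $3+2k/3$ for $n_1=3$, equals $17/4+k/2$ for $n_1=4$, and is at least 8 for $n_1\ge5$. Each of these is at least $k+1$ when $k\le6$.

For the lower bound in Eq. (31), applying Eq. (23) to $M$ and to $M^2$ shows that $\psi(M)\ge\Gamma\ln M$. Also $\psi(M)\ge2>\Gamma\ln\frac43$. On the other hand,

$$\frac{n_{j-1}+3}{n_j+3}=\frac{M_jn_j+4}{n_j+3}\le\max\big(M_j,\tfrac43\big).$$

Thus $\psi(M_j)\ge\Gamma\ln[(n_{j-1}+3)/(n_j+3)]$. Since $1+2M_1\ge\psi(M_1)$, summing over $j$ proves the bound.

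For the upper bound, write $k/2=X_1\cdots X_p$, where $X_j=\Gamma/2$ for $j<p$ and $1\le X_p\le\Gamma/2$. Put $n_1:=2$ and $n_{j+1}:=\min(k+1,\lfloor X_jn_j\rfloor+1)$. This sequence reaches $k+1$ in at most $p$ steps, so Lemma 5 gives $E_k\le\sum(2X_j+1)$. The function $2X+1-\Gamma\ln X$ decreases from 3 to 0 on $[1,\Gamma/2]$. Hence the sum is at most $\Gamma\ln(k/2)+3$. Finally, $3<\Gamma\ln2$. □

For $k\le6$, the model (25) is therefore a worst case up to constants. The formula $E_k=k+1$ has failed by $k=9$, where the sequence $2,4,10$ in Lemma 5 gives $E_9\le19/2$.

## 6. Comparison with piecewise-linear paths

A geometric grid on the optimal curve, of the kind familiar for regularization paths (see, e.g., [9]), is enough for the comparison. We make no attempt to optimize it.

**Theorem 4.** *Let $m\ge2$. Every positive definite model with $\operatorname{cond}(H)\le\kappa$ has an admissible piecewise-linear path with $m$ legs and efficiency at least $\frac14(2\kappa)^{-1/(m-1)}$. If admissible polynomials of a fixed degree $k$ guarantee this order as $\kappa\to\infty$, then $k>e^{(m-1)/\Gamma}$.*

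**Proof.** Normalize and define $u_y$ as in Section 4, but with the base $Q:=A^{1/(m-1)}\le(2\kappa)^{1/(m-1)}$. Join the points $0,\ b/2,\ u_1,\dots,u_{m-1}=s_N$.

The shifts $\mu$ of the $u_j$ are decreasing and less than 1. So, in an eigenbasis of $H$, every coordinate moves monotonically from zero to its Newton value. This gives admissibility, and also $\phi(s)\ge\frac12b^{\mathrm T}s$ along the path. On the first leg the ratio in Eq. (2) is at least $\frac12$. On the leg ending at $u_j$, we have $\phi(s)\ge Q^{j-1}/4$ and $\phi^*(\|s\|)\le\phi(u_j)\le Q^j$. This proves the first assertion.

By Theorem 2, matching this order requires $E_k\ge m-1$. Now apply Eq. (31). □

Table 1 collects the results.

**Table 1.** Worst-case fraction of the optimal decrease, up to factors independent of $\kappa$

| Admissible path | Fraction |
|---|---|
| McCartin's quadratic | $\kappa^{-3/8}$ |
| Best quadratic (his $\beta$ divided by $\sqrt2$ suffices) | $\kappa^{-1/3}$ |
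| Best of degree $3,\ 4,\ 5,\ 6$ | $\kappa^{-1/4},\ \kappa^{-1/5},\ \kappa^{-1/6},\ \kappa^{-1/7}$ |
| Best of fixed degree $k$ | $\kappa^{-1/E_k}$, with $E_k=\Gamma\ln k+O(1)$ |
| Best piecewise-linear path with $m$ legs | at least $\kappa^{-1/(m-1)}$ |

## 7. Conclusion

For positive definite models, we have found the best worst-case exponent attainable at each fixed degree by polynomial paths with McCartin's properties. His quadratic misses the optimal exponent, and a change of one constant repairs it. Each further degree through the sixth improves the exponent. In the long run, however, the exponent decays only like $1/(\Gamma\ln k)$, whereas that of piecewise-linear paths with $m$ legs is at most $1/(m-1)$.

These results concern the decrease in a single model, and not iteration counts. The constants depend on $k$, so degrees that grow with $\kappa$ are not covered. The path (20) uses up to $k-2$ further points of the optimal curve, and we have not bounded the work of selecting them. For $k\ge7$, the exponent is specified by the linear programs of Lemma 1 and bounded by Eq. (31), but we have not found a closed form for it.
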